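# Structural Causal Bandits with Feedback and Fixed Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph can rule out many interventions before any experiment is run. Lee and Bareinboim (2019) proved that, when some variables cannot be manipulated, the possibly-optimal intervention sets are those of the latent projection that removes these variables. Their theorem assumes an acyclic graph, and its proof enlarges the domains of the variables as needed. We remove both restrictions. The characterization holds for every causal graph, with arbitrary feedback loops and unobserved confounders, and for any prescribed finite domains with at least four values per variable. Three values suffice for variables that lie on no cycle. We then show that four is optimal: the projection identity fails on a graph with sixteen ternary variables, only one of which is non-manipulable.

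## Introduction

Many systems in which we wish to intervene regulate themselves. Insulin lowers blood glucose, and blood glucose triggers the release of insulin. Holding a variable fixed in such a system disables a control loop, which may cost more than the intervention gains. A decision-maker therefore needs to know which loops may be worth leaving intact.

Lee and Bareinboim (2018) posed the question of where to intervene as a multi-armed bandit problem over a structural causal model (SCM-MAB). They characterized the *possibly-optimal minimal intervention sets* (POMISs) of an acyclic graph. The closest result to ours is Theorem 4 of Lee and Bareinboim (2019). For an acyclic graph $\mathcal G$, a reward $Y$, and non-manipulable variables $\mathbf N$, it states that
$$\mathbb P^{\mathbf N}_{\mathcal G,Y}=\mathbb P_{\mathcal H,Y},$$
where $\mathbb P$ denotes the family of POMISs and $\mathcal H$ is the latent projection that removes $\mathbf N$.

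Later work treats Markov equivalence, transportability, and counterfactual actions (Park and Lee 2026), as well as multiple rewards (Elahi, Ghasemi, and Kocaoglu 2026). The projection theorem remains the tool for handling non-manipulability (e.g., Elahi, Kocaoglu, and Ghasemi 2026). To our knowledge, all these characterizations concern acyclic models. Moreover, as Park and Lee (2026, Sec. 5.1) note, the theorem lets the domains of non-manipulable variables vary, so that each can pass all of its inputs to its children. A variable with a few fixed levels cannot do this.

Feedback and domain size interact even in the graph $X\rightleftarrows Y$. Let both variables range over $\{0,1,2\}$, let $X$ copy $Y$, and let $Y$ apply to $X$ one of the two equally likely maps
$$(0,1,2)\mapsto(1,0,2),\qquad (0,1,2)\mapsto(1,1,0).\tag{1}$$
Their unique fixed points are $2$ and $1$. Leaving the system alone earns $3/2$, whereas the three interventions on $X$ earn $1$, $1/2$, and $1$. No such example exists with binary variables and independent noise. Two non-constant binary maps compose to a map with zero or two fixed points, so unique solvability forces one variable always to ignore the other.

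We make two contributions.

1. We prove the projection theorem, together with an explicit graphical test, for all graphs, cyclic or not. It holds for all prescribed domains with at least four values on cycles and three elsewhere (Theorem 5).
2. We prove that four cannot be replaced by three (Theorem 8). Thus four is the least domain size that guarantees the theorem in all graphs.

## Preliminaries

Capital letters denote variables, lower case letters their values, and bold letters sets. A causal graph $\mathcal G$ on a finite set $\mathbf V$ has directed and bidirected edges and no self-loops. Directed cycles are allowed. A variable is *cyclic* if it lies on one, and *acyclic* otherwise. Each $V$ has a finite domain $\mathfrak X_V$ with at least two elements, and $\mathfrak X_Y\subset\mathbb R$. We write $\mathfrak X$ for the collection of domains.

We use the semantics of Bongers et al. (2021), which includes all acyclic SCMs (Pearl 2000).

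**Definition 1 (Simple SCM).** An SCM conforming to $\mathcal G$ consists of mutually independent exogenous variables and one equation $V=f_V(pa(V),\mathbf U^V)$ for each $V\in\mathbf V$. Two equations may share an exogenous variable only if their variables are joined by a bidirected edge. The SCM is *simple* if, for every $\mathbf O\subseteq\mathbf V$ and every assignment to $\mathbf V\setminus\mathbf O$, the equations of $\mathbf O$ almost surely have exactly one solution.

All SCMs below are simple, and a function may ignore some of its arguments. The arm $do(\mathbf x)$ replaces the equations of $\mathbf X$ by constants. We put $\mu_{\mathbf x}=\mathbb E[Y\mid do(\mathbf x)]$ and $\mu_{\mathbf x^*}=\max_{\mathbf x}\mu_{\mathbf x}$.

## SCM-MAB with Feedback and Fixed Domains

Fix non-manipulable variables $\mathbf N\subseteq\mathbf V\setminus\{Y\}$. A set is *feasible* if it is disjoint from $\mathbf N\cup\{Y\}$. The next two definitions are those of Lee and Bareinboim (2019), with the domains held fixed.

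**Definition 2 (Minimal Intervention Set, MIS).** A feasible $\mathbf X$ is an MIS if no proper subset $\mathbf X'$ satisfies $\mu_{\mathbf x'}=\mu_{\mathbf x}$ for all $\mathbf x$ and all conforming SCMs with domains $\mathfrak X$. Here $\mathbf x'$ is the restriction of $\mathbf x$.

**Definition 3 (POMIS).** An MIS $\mathbf X$ is a POMIS if, in some conforming SCM with domains $\mathfrak X$, we have $\mu_{\mathbf x^*}>\mu_{\mathbf w^*}$ for every other MIS $\mathbf W$.

We denote the family of POMISs by $\mathbb P^{\mathbf N}_{\mathcal G,Y}(\mathfrak X)$, and its union over all $\mathfrak X$ by $\mathbb P^{\mathbf N}_{\mathcal G,Y}$. An empty $\mathbf N$ is omitted.

**Proposition 1.** *A feasible $\mathbf X$ is an MIS if and only if each member has a directed path to $Y$ containing no other member.*

*Proof.* Let $\mathbf A(\mathbf X)$ be the set of variables, including $Y$, with a directed path to $Y$ in $\mathcal G\setminus\mathbf X$. The equations of $\mathbf A(\mathbf X)$ determine $Y$ from the outside parents of this set, all of which lie in $\mathbf X$. A member without the stated path is not such a parent, so it can be dropped.

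Conversely, choose the paths to form a tree directed toward $Y$, with leaves $\mathbf X$. Designate one value of each variable. Make each leaf constant at a non-designated value. Let every other tree variable take its designated value exactly when all its tree parents do, and a second fixed value otherwise. Setting all of $\mathbf X$ to the designated values changes $Y$, and setting a proper subset does not. □

We next extend the territory and interventional border of Lee and Bareinboim (2018).

**Definition 4 (Territory and border).** For feasible $\mathbf X$, the territory $\mathbf T(\mathbf X)$ is the smallest subset of $\mathbf A(\mathbf X)$ that contains $Y$ and is closed under the following rules. If $V$ is in the territory and $W\in\mathbf A(\mathbf X)$, then $W$ is in the territory whenever

1. $V\to W$; or
2. $V\leftrightarrow W$; or
3. $W\to V$ and $W\in\mathbf N$.

The border is $\mathsf{IB}(\mathbf X)=pa(\mathbf T(\mathbf X))\setminus\mathbf T(\mathbf X)$.

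Both sets can be found by graph search in linear time. Rule 3 makes the border feasible. By rule 1, every member of the territory has a directed path to $Y$ inside the territory.

### Characterizing POMIS with Feedback

We show that the border dominates, that projection preserves it, and that every set equal to its border wins in some model. The first step adapts the averaging argument of Lee and Bareinboim (2018).

**Proposition 2.** *Let $\mathbf X$ be feasible and $\mathbf B=\mathsf{IB}(\mathbf X)$. Then $\mathbf B$ is an MIS, $\mathbf A(\mathbf B)=\mathbf T(\mathbf X)$, and $\mathsf{IB}(\mathbf B)=\mathbf B$. In every conforming SCM, $\mu_{\mathbf x^*}\le\mu_{\mathbf b^*}$.*

*Proof.* Write $\mathbf T=\mathbf T(\mathbf X)$. Members of $\mathbf T$ reach $Y$ within $\mathbf T$, and every directed path entering $\mathbf T$ meets $\mathbf B$. Hence $\mathbf B$ is an MIS and $\mathbf A(\mathbf B)=\mathbf T$. The rule applications that generate $\mathbf T$ remain available for $\mathbf B$, so $\mathsf{IB}(\mathbf B)=\mathbf B$.

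Let $\mathbf D=\mathbf A(\mathbf X)\setminus\mathbf T$. By rule 1, the parents of $\mathbf D$ lie in $\mathbf D\cup\mathbf X$. By rule 2, $\mathbf D$ and $\mathbf T$ share no exogenous variable. We have $\mathbf B\subseteq\mathbf D\cup\mathbf X$, and the equations of $\mathbf D$ are uniquely solvable. So the value of $\mathbf B$ under $do(\mathbf x)$ is independent of the exogenous variables of $\mathbf T$.

Unique solvability of $\mathbf T$ expresses $Y$ as a function of $\mathbf B$ and those exogenous variables. This function is the same under $do(\mathbf x)$ and $do(\mathbf b)$. Therefore $\mu_{\mathbf x}=\sum_{\mathbf b}P(\mathbf b\mid do(\mathbf x))\,\mu_{\mathbf b}\le\mu_{\mathbf b^*}$. □

For $V\notin\mathbf N$, let $\Lambda(V)$ consist of $V$ and the variables that reach $V$ by a directed path whose vertices, except the last, lie in $\mathbf N$. The latent projection $\mathcal H$ (Verma and Pearl 1990) has vertex set $\mathbf V\setminus\mathbf N$. For distinct $V$ and $W$, it contains

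- $V\to W$ if $V$ is a parent of a member of $\Lambda(W)$;
- $V\leftrightarrow W$ if $\Lambda(V)$ and $\Lambda(W)$ intersect or are joined by a bidirected edge.

In $\mathcal H$, every variable other than $Y$ is manipulable.

**Proposition 3.** *For every feasible $\mathbf X$, $\mathsf{IB}_{\mathcal G}(\mathbf X)=\mathsf{IB}_{\mathcal H}(\mathbf X)$.*

*Proof.* We omit the argument $\mathbf X$. Contracting or expanding path segments through $\mathbf N$ gives $\mathbf A_{\mathcal H}=\mathbf A_{\mathcal G}\setminus\mathbf N$. For $V\in\mathbf A_{\mathcal H}$, rules 1 and 3 show that $\Lambda(V)$ is either contained in $\mathbf T_{\mathcal G}$ or disjoint from it. Thus $\mathbf T_{\mathcal G}\setminus\mathbf N$ is closed under the rules in $\mathcal H$, and
$$\mathbf T':=\bigcup_{V\in\mathbf T_{\mathcal H}}\Lambda(V)\subseteq\mathbf T_{\mathcal G}.$$

We check that $\mathbf T'$ is closed in $\mathcal G$. Suppose a rule leads from $V'\in\Lambda(V)$, where $V\in\mathbf T_{\mathcal H}$, to $W'\in\mathbf A_{\mathcal G}$. Under rule 3, $W'\in\Lambda(V)$. Otherwise choose $W\in\mathbf A_{\mathcal H}$ with $W'\in\Lambda(W)$. We may assume $W\ne V$.

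- If $V'\leftrightarrow W'$, then $V\leftrightarrow W$ in $\mathcal H$.
- If $V'\to W'$ and $V'=V$, then $V\to W$ in $\mathcal H$.
- If $V'\to W'$ and $V'\in\mathbf N$, then $V'\in\Lambda(V)\cap\Lambda(W)$, so $V\leftrightarrow W$ in $\mathcal H$.

In each case $W\in\mathbf T_{\mathcal H}$. Hence $\mathbf T_{\mathcal G}=\mathbf T'$. The outside parents of this set avoid $\mathbf N$, so they are exactly the outside parents of $\mathbf T_{\mathcal H}$ in $\mathcal H$. □

With fixed domains, a model for $\mathcal H$ need not lift to $\mathcal G$, so we build the witness directly on $\mathcal G$. Parity witnesses go back to Shpitser and Pearl (2006) and Lee and Bareinboim (2018). A single parity bit does not settle our problem, since two interventions may cancel. We therefore add a flag that announces a rare parity error and gives a small chance of repairing it. Errors of different origins occur at widely separated rates, which prevents cancellation.

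**Proposition 4.** *Suppose every cyclic variable has at least four values, and every acyclic variable other than $Y$ has at least three. If $\mathsf{IB}(\mathbf X)=\mathbf X$ and $\mathbf x^\circ\in\mathfrak X_{\mathbf X}$, then some conforming SCM with domains $\mathfrak X$ satisfies $\mu_{\mathbf x^\circ}>\mu_{\mathbf w^*}$ for every MIS $\mathbf W\ne\mathbf X$.*

*Proof.* Put $\mathbf T=\mathbf T(\mathbf X)$. By Prop. 2, $\mathbf A(\mathbf X)=\mathbf T$.

**Layers.** Set $\mathbf T_{-1}=\emptyset$ and $S_0=Y$. Obtain $\mathbf T_j$ by adding to $\mathbf T_{j-1}$ the variable $S_j$ and its descendants in $\mathcal G[\mathbf T]$. Each $\mathbf T_j$ is closed under rule 1. So, if $j\ge1$ and $\mathbf T_{j-1}\ne\mathbf T$, we can choose $S_j\in\mathbf T\setminus\mathbf T_{j-1}$ and $R_j\in\mathbf T_{j-1}$ in one of two ways:

- $S_j\leftrightarrow R_j$, in which case we call $j$ *confounded*;
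- $S_j\in\mathbf N$ and $S_j\to R_j$, in which case we call $j$ *direct*.

Fix one choice for each $j$, and call the index $0$ direct as well. The layers $\mathbf L_j=\mathbf T_j\setminus\mathbf T_{j-1}$ partition $\mathbf T$.

Choose a spanning tree of each $\mathbf L_j$ directed away from $S_j$, and let $p(V)$ be the parent of $V$ in it. For $V\in\mathbf L_j\setminus\{Y\}$, let $c(V)$ be the next vertex on a shortest directed path in $\mathcal G[\mathbf T]$ to $\mathbf T_{j-1}$, or to $Y$ if $j=0$. For direct $j\ge1$, take $c(S_j)=R_j$. For $V\in\mathbf X$, let $c(V)$ be any child in $\mathbf T$. Iterating $c$ leads to $Y$ and never increases the layer index.

**The model.** Let $n=|\mathbf V|$ and let $\varepsilon>0$ be small. Take independent exogenous bits
$$\xi_V\sim\mathrm{Ber}(\varepsilon)\quad\text{for }V\in(\mathbf T\cup\mathbf X)\setminus\{Y\},\qquad U_j\sim\mathrm{Ber}(q_j),\quad q_j=\varepsilon^{\,n+2j+2}.$$
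If $Y$ is acyclic, set $U_0=0$ instead. Write $U=(U_j)_j$ and $\xi=(\xi_V)_V$.

Variables outside $\mathbf T$ are constant, each member of $\mathbf X$ at a value different from its value in $\mathbf x^\circ$. Each $V\in\mathbf T\cup\mathbf X$ displays a *flag* $\varphi_V$ and a *parity* $\pi_V$. For $V\in\mathbf X$, these are $\varphi_V=\mathbb 1[V\ne x^\circ_V]$ and $\pi_V=0$. A variable $V\in\mathbf T$ computes
$$\iota_V=\bigoplus_{Z:\,c(Z)=V}(\pi_Z\oplus\varphi_Z\xi_Z)\ \oplus\bigoplus_{j\text{ confounded},\ R_j=V}U_j$$
and displays
$$\pi_V=\begin{cases}\iota_V\oplus U_j&\text{if }V=S_j\text{ with }j\text{ direct},\\ \iota_V&\text{otherwise},\end{cases}\qquad
\varphi_V=\begin{cases}\psi_V&\text{if }V\text{ is cyclic},\\ \psi_V(1-\iota_V)&\text{otherwise}.\end{cases}$$
Here $\psi_{S_j}=U_j$, and $\psi_V=\varphi_{p(V)}$ for all other $V\in\mathbf T$.

An acyclic variable uses at most three pairs $(\varphi,\pi)$. It omits $(1,0)$ if it is an $S_j$ with $j$ direct, and it omits $(1,1)$ otherwise. An acyclic $Y$ uses two pairs. So the pairs can be encoded injectively in the given domains. Children read any unused value as $(0,0)$.

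Encode $Y$ so that pairs of parity $0$ receive larger values than pairs of parity $1$. Since $\varphi_Y=U_0$ under every arm, maximizing the reward amounts to minimizing the expectation of
$$\ell=d(U_0)\,\pi_Y,$$
where $d$ is positive and does not depend on $\varepsilon$.

The model conforms to $\mathcal G$. To see that it is simple, evaluate the constant variables first, and then visit the strongly connected components of $\mathcal G$ in topological order. At an acyclic variable, compute $\iota$, $\pi$, and $\varphi$. In a component with cycles, compute all flags along the $p$-trees, and then all $\iota$ and $\pi$ along $c$. Every bit depends only on earlier bits, also when some variables are held fixed. Hence every subsystem has a unique solution. Note that $\xi_V$ is first read after $\varphi_V$ has been computed.

**Effect of an arm.** Given an arm $do(\mathbf w)$, call $V\in(\mathbf T\cup\mathbf X)\setminus\{Y\}$ *heard* if none of $c(V),c(c(V)),\dots,Y$ belongs to $\mathbf W$. If $V$ is heard or $V=Y$, unrolling the equations gives
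$$\pi_V=a_V(U)\oplus\bigoplus_Z\varphi_Z\xi_Z.\tag{2}$$
Here $a_V(U)$ does not depend on $\xi$, and $Z$ ranges over the heard variables other than $V$ whose $c$-path contains $V$.

Suppose that, for a given $U$ and for $\xi=0$, we have $\pi_Y=1$ and exactly $h$ heard variables have flag $1$. By (2), switching on $\xi_Z$ alone changes $\pi_Y$ precisely when $Z$ is one of these $h$ variables. Thus
$$P(\pi_Y=1\mid U)=1-h\varepsilon+O(\varepsilon^2).\tag{3}$$
Implied constants depend only on the graph and the domains.

Under $do(\mathbf x^\circ)$ with $U=0$, all flags and parities vanish for every $\xi$. This arm therefore has expected loss $O(\varepsilon^{n+2})$. Now fix an arm $do(\mathbf w)$ on an MIS $\mathbf W\ne\mathbf X$. If some $\xi$ gives $\pi_Y=1$ when $U=0$, its expected loss is $\Omega(\varepsilon^n)$, and it is worse for small $\varepsilon$. So assume that $\pi_Y=0$ for all $\xi$ when $U=0$. We claim:

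$(\ast)$ *When $U=0$, every heard variable has flag $0$, for every $\xi$.*

Otherwise, among the heard variables having flag $1$ for some $\xi$, take the variable $V$ whose flag is computed last, and take such a $\xi$. Toggling $\xi_V$ changes neither $\varphi_V$ nor any earlier flag, and later heard flags stay $0$. By (2), it toggles $\pi_Y$, a contradiction.

It follows that $\mathbf W$ meets $\mathbf T$. If it did not, all of $\mathbf X$ would be heard, and $(\ast)$ would force $\mathbf X\subsetneq\mathbf W$. Since $\mathbf A(\mathbf X)=\mathbf T$, this would contradict Prop. 1.

**Comparison.** For $V\in\mathbf T\setminus\mathbf W$, let $b_V$ be the value of $\iota_V$ under $do(\mathbf w)$ when $U=0$ and $\xi=0$. Call $V\in\mathbf T$ *disturbed* if $V\in\mathbf W$, or if $V$ is acyclic and $b_V=1$. Since $b_Y=0$, the reward is not disturbed. Let $\mathbf L_j$ be the first layer containing a disturbed variable. If $j=0$, then $\mathbf L_0\neq\{Y\}$ and $Y$ is cyclic. So $P(U_j=1)=q_j$ in all cases. We compare $do(\mathbf w)$ with $do(\mathbf x^\circ)$ on three events.

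*(a) $U_k=0$ for all $k\ge j$.* For $j=0$ both losses vanish, so let $j\ge1$. Bits outside $\mathbf T_{j-1}$ depend neither on $\mathbf T_{j-1}$ nor on $U_0,\dots,U_{j-1}$. They therefore take the values they have at $U=0$.

Any $Z\notin\mathbf T_{j-1}$ with $c(Z)\in\mathbf T_{j-1}$ is heard. By $(\ast)$ and (2), its contribution $\pi_Z\oplus\varphi_Z\xi_Z$ under $do(\mathbf w)$ is the constant $a_Z(0)$. Under $do(\mathbf x^\circ)$ its contribution is $0$. Induction along the evaluation order now shows that each $V\in\mathbf T_{j-1}$ has the same flag under both arms, while $\iota_V$ and $\pi_V$ differ by $b_V$. The step for flags uses that $b_V=0$ at acyclic members of $\mathbf T_{j-1}$. As $b_Y=0$, the two losses are equal.

*(b) $U_j=1$ and all other $U_k=0$.* First set $\xi=0$. Switching on $U_j$ toggles the parities along the $c$-path that starts at $R_j$ if $j$ is confounded, or at $S_j$ if $j$ is direct. This path lies in $\mathbf T_{j-1}$, except possibly for a first vertex in $\mathbf N\cup\{Y\}$, so it avoids $\mathbf W$. Hence $\pi_Y=1$ under both arms. The switch changes no $\iota_V$ in $\mathbf L_j$ and no bit outside $\mathbf T_j$. All flags in $\mathbf T_{j-1}$ remain $0$.

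Under $do(\mathbf x^\circ)$, the heard variables with flag $1$ are exactly $\mathbf L_j\setminus\{Y\}$. Under $do(\mathbf w)$, they form a subset of this set, by $(\ast)$. The subset omits every disturbed variable. Indeed, an intervened variable has a constant flag, to which $(\ast)$ applies, and an acyclic variable with $\iota_V=1$ has flag $0$. By (3), the conditional expected loss of $do(\mathbf w)$ is larger by at least $\varepsilon\min d-O(\varepsilon^2)$.

*(c) All other values of $U$.* These have total probability $O(q_0q_j+q_{j+1})=O(\varepsilon^2q_j)$.

Adding the three contributions gives
$$\mu_{\mathbf x^\circ}-\mu_{\mathbf w}\ \ge\ q_j\big(\varepsilon\min d-O(\varepsilon^2)\big),$$
which is positive for small $\varepsilon$. There are finitely many arms, so one $\varepsilon$ serves for all. □

**Theorem 5.** *Let $\mathcal G$ be any causal graph, possibly with directed cycles, and let $\mathcal H$ be its projection onto $\mathbf V\setminus\mathbf N$. Suppose every cyclic variable has at least four values, and every acyclic variable other than $Y$ has at least three. Then*
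$$\mathbb P^{\mathbf N}_{\mathcal G,Y}(\mathfrak X)=\mathbb P_{\mathcal H,Y}(\mathfrak X)=\mathbb P^{\mathbf N}_{\mathcal G,Y}=\mathbb P_{\mathcal H,Y}=\{\mathbf X\text{ feasible}:\mathsf{IB}(\mathbf X)=\mathbf X\}.$$

*Proof.* By Prop. 2, a POMIS equals its border, whatever the domains. By Prop. 4, the converse holds for $\mathfrak X$. A variable that is cyclic in $\mathcal H$ is cyclic in $\mathcal G$, so both statements also apply to $\mathcal H$. The borders in the two graphs agree by Prop. 3. □

For acyclic $\mathcal G$, the equality of the third and fourth families is Theorem 4 of Lee and Bareinboim (2019). For a cyclic example, take $X\rightleftarrows Z\to Y$ with $\mathbf N=\{Z\}$. The projection has $X\to Y$ and $X\leftrightarrow Y$, and the POMISs are $\emptyset$ and $\{X\}$. A solver that overlooked the feedback edge would discard $\emptyset$ and suffer linear regret in some model.

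## The Necessity of Four Values

The example in (1) shows that three values can make a single loop worth preserving. We now show that they do not suffice in general. A useful ternary loop severely limits the maps that its parts may compute, and these limits can be made inconsistent.

We use two families of maps on $\mathbb Z_3=\{0,1,2\}$:

- $\mathcal R_1$ consists of the constants and the shifts $a\mapsto a+k$.
- $\mathcal R_2$ consists of the constants, the identity, and the two maps with $g(0)=g(1)$ and image $\{0,1\}$.

In either family, a map with $g(0)\ne g(1)$ is a shift, where the identity counts as a shift.

**Lemma 6.** *Let $\mathcal F$ and $\mathcal K$ be families of maps in opposite directions between two three-element sets. Suppose $f\circ g$ has a unique fixed point $\mathrm{fix}(f\circ g)$ for all $f\in\mathcal F$ and $g\in\mathcal K$. Call $g$ idle if some $k$ satisfies $\mathrm{fix}(f\circ g)=f(k)$ for all $f\in\mathcal F$.*

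*(i) If $g\in\mathcal K$ takes a value $k$ at least twice, then $\mathrm{fix}(f\circ g)=f(k)$ for all $f\in\mathcal F$.*

*(ii) If some member of $\mathcal K$ is not idle, the two sets can be labelled by $\mathbb Z_3$ so that $\mathcal K\subseteq\mathcal R_1$ or $\mathcal K\subseteq\mathcal R_2$.*

*Proof.* (i) If $g(f(k))=k$, then $f(k)$ is the fixed point. Otherwise $f(k)$ is the only element that $g$ does not send to $k$. The fixed point $v$ is then either this element or satisfies $v=f(g(v))=f(k)$.

(ii) By (i), a non-idle map is a bijection. Label the sets so that it is the identity. Each $f\in\mathcal F$ then has a unique fixed point $a$, and the sets $D_f=\{k:f(k)\ne a\}$ cover $\mathbb Z_3$. For $g\in\mathcal K$, put
$$\delta_k=\mathbb 1[g(k+1)=k]-\mathbb 1[g(k-1)=k].$$
The number of fixed points of $f\circ g$ is $\sum_k\mathbb 1[g(f(k))=k]$. There are three kinds of $f$.

- If $f$ is constant, then $D_f=\emptyset$.
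- If $f(a)=f(b)=a$ and $f(c)=b$, with $a,b,c$ distinct, then $D_f=\{c\}$. The count is $1\pm\delta_c$, so $\delta_c=0$.
- If $f$ exchanges $b=a+1$ and $c=a+2$, then $D_f=\{b,c\}$. The count is $1+\delta_b-\delta_c$, so $\delta_b=\delta_c$.

If the cover contains three singletons or two distinct pairs, then $\delta_0=\delta_1=\delta_2$ for every $g$. The common value $0$ gives a constant or the identity, and the values $\pm1$ give the other two shifts. Thus $\mathcal K\subseteq\mathcal R_1$.

Otherwise the cover contains a pair and its complementary singleton, which we may label $\{0,1\}$ and $\{2\}$. Then $\delta_0=\delta_1$ and $\delta_2=0$. The case $\delta_0=0$ is as before. The values $\delta_0=1$ and $\delta_0=-1$ give $(g(0),g(1),g(2))=(0,0,1)$ and $(1,1,0)$, respectively. Thus $\mathcal K\subseteq\mathcal R_2$. □

Call a table $t:\mathbb Z_3^2\to\mathbb Z_3$ *coarse* if it is constantly $2$, or if it has values in $\{0,1\}$ and does not distinguish $0$ from $1$ in either argument.

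**Lemma 7.** *If the rows, columns, and diagonal of $t$ all lie in $\mathcal R_2$, then $t$ is coarse or copies one of its arguments.*

*Proof.* The only members of $\mathcal R_2$ that take the value $2$ are the identity and the constant $2$. If $t$ omits $2$, it is therefore coarse. If $t(a,b)=2$, then $t(a,2)=2$, and hence $t(2,2)=2$. So row $2$, column $2$, and the diagonal are each the identity or constantly $2$.

Suppose column $2$ is constantly $2$. Every row is then the identity or constantly $2$. If the diagonal is constant, rows $0$ and $1$ are constantly $2$, and the columns force $t\equiv2$. If the diagonal is the identity, so are rows $0$ and $1$. So is row $2$, since column $0$ cannot be $(0,0,2)$. Thus $t$ copies its second argument. The case where row $2$ is constant is symmetric.

Finally, suppose row $2$ and column $2$ are both the identity. Rows $0,1$ and columns $0,1$ then omit $2$, so the diagonal is the identity. This gives $0=t(0,0)=t(0,1)=t(1,1)=1$, which is impossible. □

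Let $\mathcal G^\star$ have *core* variables $Y,Q_1,Q_2,C_1,C_2,M$, the edge $M\to Y$, and, for $i=1,2$, the *links*
$$Y\rightsquigarrow Q_i,\qquad Y\rightsquigarrow C_i,\qquad Q_i\rightsquigarrow Q_{3-i},\qquad Q_i\rightsquigarrow C_i,\qquad C_i\rightsquigarrow M.$$
A link $V\rightsquigarrow W$ stands for a path $V\to Z_{VW}\to W$ through its own *relay* variable. The graph has sixteen variables and no bidirected edges. It is strongly connected, so $\mathsf{IB}(\emptyset)=\emptyset$.

**Theorem 8.** *Give every variable of $\mathcal G^\star$ exactly three values. Let $\mathbf N=\{Q_1\}$ and let $\mathcal H^\star$ be the projection. Then*
$$\emptyset\in\mathbb P_{\mathcal H^\star,Y}(\mathfrak X)\qquad\text{and}\qquad\emptyset\notin\mathbb P^{\mathbf N}_{\mathcal G^\star,Y}(\mathfrak X).$$

*Proof.* **The projected graph.** Delete $M\to Y$ and $Z_{Q_2Q_1}\to Z_{Q_1Q_2}$ from the directed part of $\mathcal H^\star$. The result is acyclic, and each vertex lies on a directed path from $Y$ to $M$. Let every variable other than $Y$ copy an independently and uniformly chosen parent in this subgraph. Let $Y$ apply to $M$ the random map (1), where the labels $0,1,2$ stand for the rewards $r_0<r_1<r_2$.

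Whichever variables are held fixed, $M$ is the identity or a constant as a function of $Y$. So the model is simple. The identity earns $(r_1+r_2)/2$. The three constants earn $r_1$, $(r_0+r_1)/2$, and $(r_0+r_2)/2$, all strictly less. The empty intervention always gives the identity. Any other intervention gives a constant with positive probability, independently of the mechanism of $Y$. Hence $\emptyset$ is a POMIS.

**The original graph.** Singletons are MISs by Prop. 1. Suppose, for a contradiction, that in some SCM $\mu_\emptyset$ exceeds the mean of every arm on $M$ alone or on a single relay.

Absorb each relay into the next core variable. This gives independent random tables
$$Q_i=f_{Q_i}(Y,Q_{3-i}),\quad C_i=f_{C_i}(Y,Q_i),\quad M=f_M(C_1,C_2),\quad Y=f_Y(M).$$
A table is *possible* if it has positive probability. By independence, any combination of possible tables has positive probability.

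To *freeze* a link at $v$ is to replace the corresponding argument by $v$. This amounts to setting the relay to the value that its mechanism assigns to $v$. Frozen systems are therefore uniquely solvable. The relay's mechanism is independent of all others, so the mean reward with one link frozen is an average of arms on that relay. Hence:

$(\dagger)$ *Freezing any one link at any value strictly lowers the mean reward.*

A *response* of a core variable $V\ne Y$ is the map from $y$ to the value of $V$ under $do(Y=y)$, for some possible tables and some set of frozen links. If $g$ is a response of $M$ and $f_Y$ is possible, then $f_Y\circ g$ has a unique fixed point, which is the value of $Y$. A link $V\rightsquigarrow W$ is *open* if some possible table of $W$ is a bijection in $V$ for some fixed value of its other argument.

*Step 1: the responses of $M$.* Apply Lemma 6 to the possible $f_Y$ and the responses of $M$. The unfrozen response is independent of $f_Y$. If it were always idle, $\mu_\emptyset$ would be an average of arms on $M$. So we can label $Y$ and $M$ such that all responses of $M$ lie in one family $\mathcal R\in\{\mathcal R_1,\mathcal R_2\}$. By Lemma 6(i), the value of $Y$ is then determined by $f_Y$, $g(0)$, and $g(1)$.

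*Step 2: the links out of $Y$ and into $M$ are open.* Freezing $Y\rightsquigarrow V$ at $0$ does not change $g(0)$. By $(\dagger)$, it changes $g(1)$ for some possible tables. Keep these tables, leave this link unfrozen, and freeze the other three links out of $Y$ at $1$. The resulting response separates $0$ from $1$, so it is a bijection.

For $V=C_1$, this response is $y\mapsto f_M(f_{C_1}(y,q),c)$ for constants $q$ and $c$. Thus $Y\rightsquigarrow C_1$ and $C_1\rightsquigarrow M$ are open.

For $V=Q_1$, the response is $y\mapsto k(Q_1(y))$, where
$$k(q)=f_M\big(f_{C_1}(1,q),\,f_{C_2}(1,f_{Q_2}(1,q))\big).$$
So $k$ is a bijection and $Q_1(0)\ne Q_1(1)$. Put $q'=Q_2(0)$. If $f_{Q_1}(0,q')=f_{Q_1}(1,q')$, the solution for $(Q_1,Q_2)$ at $y=0$ would also be the solution at $y=1$, which is false. Freezing also $Q_2\rightsquigarrow Q_1$ at $q'$ therefore gives a response $k\circ f_{Q_1}(\cdot,q')$ that separates $0$ from $1$. It is a bijection, so $Y\rightsquigarrow Q_1$ is open. The cases $C_2$ and $Q_2$ are symmetric.

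Label each of $Q_1,Q_2,C_1,C_2$ so that one such bijection from $Y$ is the identity. Each of these variables can now be made to *copy $Y$*, by choosing its table and freezing its other link.

*Step 3: rigidity.* Call a core variable *rigid* if all its responses lie in $\mathcal R$. We record two facts.

First, the rows, columns, and diagonal of any possible table of a rigid variable lie in $\mathcal R$. To see this, make its inputs other than $Y$ copy $Y$, and freeze one or neither of its incoming links.

Second, if $W\in\{C_1,C_2,M\}$ is rigid and $V\rightsquigarrow W$ is open, with $V\ne Y$, then $V$ is rigid. Indeed, let $\beta$ be the bijection witnessing openness. Once $Y$ is fixed, $W$ does not affect $V$. So $\beta\circ g$ is a response of $W$ for every response $g$ of $V$. Making $V$ copy $Y$ shows that $\beta\in\mathcal R$. Both families are closed under composition with the inverses of their bijections, so $g\in\mathcal R$.

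In particular, $M$, $C_1$, and $C_2$ are rigid.

*Step 4: the links out of $Q_1$ and $Q_2$ are open.* We first treat $Q_i\rightsquigarrow C_i$. By Step 3, this makes both $Q_i$ rigid, and we then treat $Q_i\rightsquigarrow Q_{3-i}$. At either stage, write the link as $V\rightsquigarrow W$. Then $W$ is rigid, as is every core variable reachable from $W$ without passing through $Y$. Suppose the link is not open.

If $\mathcal R=\mathcal R_1$, every $f_W(y,\cdot)$ is constant. Freezing the link changes nothing, contrary to $(\dagger)$.

Let $\mathcal R=\mathcal R_2$. By Lemma 7, each possible table of a rigid variable is coarse or copies an argument. In particular, $f_W$ is coarse or copies $Y$. Under $do(Y=y,W=w)$, switching $w$ between $0$ and $1$ changes exactly those core variables that receive $W$ through a chain of copying tables.

Let $E$ be the event that $M$ is such a variable. Let $F\subseteq E$ be the event that, in addition, $V=2$ under $do(Y=0,W=0)$. Both events are independent of $(f_W,f_Y)$. Let $\rho$, $\rho_0$, and $\rho_2$ be the rewards with the link unfrozen, frozen at $0$, and frozen at $2$. Writing $r(a)$ for the reward labelled $a$, put
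$$\Delta=r\big(f_Y(f_W(0,2))\big)-r\big(f_Y(f_W(0,0))\big).$$
We claim that
$$\rho-\rho_0=\mathbb 1_F\,\Delta,\qquad \rho_2-\rho_0=\mathbb 1_E\,\Delta.\tag{4}$$

If $f_W$ ignores $V$, both sides of each equation vanish. Otherwise $f_W$ is coarse with values in $\{0,1\}$. Outside $E$, the three responses of $M$ coincide. On $E$ we have $M=W$, so each response omits $2$. It therefore satisfies $g(0)=g(1)$, and Lemma 6(i) gives $Y=f_Y(g(0))$. The three values of $g(0)$ are $f_W(0,V(0))$, $f_W(0,0)$, and $f_W(0,2)$, where $V(0)$ is the unfrozen value of $V$ at $y=0$. Whether $V=2$ is unaffected by switching $W$ between $0$ and $1$. So, on $E$, we have $V(0)=2$ exactly on $F$. This proves (4).

By independence, the two differences in (4) have means $P(F)\,\mathbb E\Delta$ and $P(E)\,\mathbb E\Delta$. Since $F\subseteq E$, we get $\mathbb E\rho\le\max(\mathbb E\rho_0,\mathbb E\rho_2)$, contrary to $(\dagger)$.

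*Step 5: the contradiction.* Both links between $Q_1$ and $Q_2$ are open, and both variables are rigid. The witnessing bijections lie in $\mathcal R$, so they are shifts. Choose the corresponding tables, and freeze the links from $Y$ to $Q_1$ and $Q_2$ accordingly. The equations become
$$Q_1=Q_2+k_1,\qquad Q_2=Q_1+k_2$$
over $\mathbb Z_3$. They have zero or three solutions, so the SCM is not simple. □

## Conclusions

We extended the projection characterization of possibly-optimal interventions to systems with feedback and to domains fixed in advance. With four values on cycles and three elsewhere, a feasible set is a POMIS exactly when it equals its border. The border can be computed in either the original graph or its projection. With three values throughout, both the border criterion and the projection identity can fail, so the uniform threshold of four is exact.

Smaller domains never make the pruning unsafe: by Prop. 2, the sets equal to their borders always include one that carries an optimal arm. We have not determined whether the requirement of three values for variables on no cycle can be lowered to two.
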